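# The Price of Lying Peers in Lightweight Private Gossip Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** Gossip protocols can compute an average privately by exchanging noise that later cancels, provided that all peers follow the rules. We ask what remains possible when a random constant fraction $\tau$ of the peers may lie. We consider protocols in which $n$ peers meet in uniformly random pairs for $T$ rounds, communication is light (polylogarithmic per peer, for instance), and privacy holds unconditionally against the liars, with parameter $\varepsilon$ and additive slack $o(1/T^2)$. If each exchange consists of two messages, neither depending on the other, we prove that the optimal error for inputs in $[0,1]$ tends to
$$\min\Big\{\frac12,\ \frac{\tau}{2(1-\tau)}\cdot\frac{e^\varepsilon+1}{e^\varepsilon-1}\Big\}.$$
Randomized response attains this error whenever it is nontrivial, so cancelling noise and secret sharing bring no asymptotic gain. If the protocol reveals nothing but the average, every fixed $\tau>0$ forces the trivial error $1/2$, even when exchanges are interactive. The proof shows that liars can force any lightweight gossip protocol to follow a mean-field recursion.

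## 1 Introduction

Gossip lets a large network average its members' values with no server and almost no organization: each peer repeatedly exchanges a short message with a random partner [15]. Since partners are strangers, many protocols hide the values under noise that cancels in the result [2,8,16,17,18]. The protocol of Bouchra Pilet, Frey and Taïani [8] is a particularly simple example. A peer sends random values for a few exchanges and compensates for them later. It needs only a peer sampling service and private channels, and the network still obtains the exact average.

That protocol is analyzed against peers who follow the rules, and its authors mention tolerance to lying peers as a possible improvement. The difficulty is that noise large enough to hide a value also hides a lie. The usual remedies verify contributions, either with cryptography [17] or in groups whose members can call each other at will [5]. One can instead give up cancellation and use randomized response [21], but a fraction $\tau$ of liars then shifts the result by about $\tau/\varepsilon$ at a small privacy level $\varepsilon$ [9]. Can a protocol do better while keeping the simplicity of gossip?

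In this paper, we answer this question for *lightweight* protocols with uniformly random pairings. These include all protocols in which a peer communicates $\exp(o(\sqrt{\log n}))$ bits in total, and all protocols with $O(\log n)$ rounds of $n^{o(1)}$ bits. We require privacy against a computationally unbounded coalition that may deviate, with additive slack $o(1/T^2)$ over $T$ rounds. For fixed $\tau$ and $\varepsilon$, we prove the following as $n\to\infty$.

- If each exchange consists of two messages that do not depend on each other, as in [8], the optimal error is the one displayed in the abstract. Nontrivial accuracy is thus possible exactly when $\tau<1/2$ and $\varepsilon>\ln\frac1{1-2\tau}$.
- If the protocol reveals only the average, it has no nontrivial accuracy for any $\tau>0$, even with interactive exchanges. Beyond what its own input suggests, a typical peer cannot tell whether 1% or 99% of the inputs equal 1.

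The lower bound of [9] does not apply here, because it assumes that everything a peer sends is private. With cancelling noise, a peer's exchanges taken together determine its input, and accuracy comes from correlations between messages sent to different partners. We must show that liars can make all such correlations useless. No law of large numbers does this directly. After $\log_2 n$ rounds the history of a peer is no longer a tree, there may be more possible messages than peers, and one peer's coin toss may come to influence everybody.

Our attack relies on *imitation*. Liars invent plausible histories, grown from a small sample of real states, and behave as honest peers with those histories would. This dilutes whatever the coalition does not know about the network, until the state of a typical peer follows a recursion that the coalition can compute. The remaining lies then steer that recursion. The attack needs no eavesdropping, no forged identities and no influence on peer sampling.

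## 2 System Model and Problem

**System model.** There are $n$ peers, with $n$ even. Peer $i\in[n]$ holds an input $x_i\in[0,1]$. In each of $T\ge1$ rounds, the peer sampling service draws an independent uniformly random perfect matching. Matched peers learn each other's identities and hold a *conversation* of at most $B$ bits over a private channel. The round, the two identities and the bits already sent determine who speaks next and when the conversation ends. After round $T$, each peer outputs a number in $[0,1]$.

Peers know $n$ and have unlimited memory and computing power. They use independent private coins and have no trusted setup. A protocol is *one-shot* if every conversation consists of one message in each direction, each computed without looking at the other.

Our lower bounds only use inputs in $\{0,1\}$. The *state* of a peer then consists of its identity, its input, and its past partners and transcripts. Let $\Sigma_t$ be the set of states at the start of round $t$, for $1\le t\le T+1$. We have $|\Sigma_t|\le2^C$, where
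$$C=(T+1)(B+\lceil\log_2n\rceil+1).$$
We may assume that a peer remembers only its state and the current conversation, since it can resample its old coins conditionally on them. On impossible states we extend the code arbitrarily, keeping it one-shot if it is.

**Definition 1 (Lightweight Protocol)** *A protocol, given for each even $n$, is lightweight if*
$$\log C\cdot\log(2+T/\log C)=o(\log n).$$

This holds if $T,B\le\exp(o(\sqrt{\log n}))$, and also if $T=O(\log n)$ and $B=n^{o(1)}$. It implies $C=n^{o(1)}$.

**The robust private averaging problem.** Before the execution, each peer is corrupted independently with a fixed probability $\tau\in(0,1)$. The corrupted peers pool their views, have unlimited computing power, and may send arbitrary bits. They observe nothing about exchanges between honest peers. Writing $\bar x$ for the average of the honest inputs, we define
$$\mathrm{Err}=\sup\ \mathbb E\big[\,|\mathrm{output}_i-\bar x|\ \big|\ i\text{ honest}\,\big],$$
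where the supremum is over input vectors, coalition strategies and peers $i$.

We use a weak, distributional notion of privacy in the style of [6], which makes the lower bounds stronger.

**Definition 2 (Privacy)** *Fix $\varepsilon\ge0$. A protocol is $\varepsilon$-private if, for every fixed $p\in(0,1)$, there is $\delta=o(1/T^2)$ such that the following holds for independent Bernoulli($p$) inputs. For every coalition strategy, peer $j$, bit $x$ and event $E$ determined by the coalition's view,*
$$\Pr[E\mid j\text{ honest},\,x_j=x]\le e^\varepsilon\Pr[E\mid j\text{ honest},\,x_j=1-x]+\delta.$$

This follows from $(\varepsilon,\delta)$-differential privacy [10] of the view, with such a $\delta$. It also covers exact averaging. Suppose that, in a lightweight protocol, the view can be simulated within total variation $o(1/T^2)$ from the coalition's own data and the sum of the honest inputs. One input changes the law of that sum by $O(n^{-1/2})$, so the protocol is $0$-private.

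Throughout, $\lambda=(e^\varepsilon-1)/(e^\varepsilon+1)$. For a signed measure $c$ of total mass zero, $\|c\|$ is the mass of its positive part. Thus $\|P-Q\|$ is the total variation distance.

## 3 The Imitation Attack

### 3.1 The Algorithm

An *actor* for round $t$ is one of two things:

- a state in $\Sigma_t$, which converses as an honest peer in that state would;
- for one-shot protocols, a pair $(j,m)$, which sends the message $m$ under the identity $j$.

There are at most $2^{C+1}$ actors. Let $U_t(s,\alpha)$ be the law of the next state of a peer in state $s$ after a conversation with the actor $\alpha$. If their identities coincide, the conversation is empty by convention.

A *source* is a family $\nu=(\nu(i))_{i\in[n]}$ of laws on actors, indexed by the identity of the peer who meets the actor. A law on $\Sigma_t$ is a source that does not depend on $i$. For a law $k$ on $\Sigma_t$, we define the law $k\star\nu$ on $\Sigma_{t+1}$ as follows: draw $s\sim k$, with identity $i$, then draw $\alpha\sim\nu(i)$, and apply $U_t(s,\alpha)$. Repeated products are read from left to right.

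Fix an integer $q\ge2$ with $(1-\tau)/(q-1)<\tau$, and set
$$\gamma=\frac{1-\tau}{q-1},\qquad\theta=q\gamma=1-\tau+\gamma,\qquad d=\lceil7q\ln C\rceil,\qquad K=\lceil n^{1/4}\rceil .$$

We describe the attack on two copies $b\in\{0,1\}$ of the network, run side by side with independent randomness. Copy $b$ has independent Bernoulli($p_b$) inputs, for fixed $p_0,p_1\in(0,1)$. We omit $b$ when discussing a single copy.

In each copy, every peer is a *liar* independently with probability $\tau$. Let $\Lambda$ be the set of liars. The set $R=[n]\setminus\Lambda$ of *regular* peers follows the protocol. For each $t\le T+1$, we draw $K$ *spies* independently and uniformly from $R$. We write:

- $h_t$ for the empirical law of the regular peers' states at the start of round $t$;
- $\hat h_t$ for the empirical law of the states of the round-$t$ spies at that time;
- $W_t$ for the list of these spied states up to round $t$, in both copies.

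The full list $W=W_{T+1}$ has at most $2K(T+1)C=n^{1/4+o(1)}$ bits.

The liars use two kinds of laws. The *steering law* $a_t(j,i)$ is a law on actors with identity $j$. For now it may be any function of $W_t$. We also write $a_t$ for the source that, given $i$, draws $j$ uniformly from $[n]$ and then an actor from $a_t(j,i)$.

The *imitation law* $g_t$ is defined together with an operator $\Psi$ on sequences $k=(k_t)$ of laws on states. Let $\pi$ be the law on $\Sigma_1$ with a uniform identity and an independent Bernoulli($p$) input. Set
$$\nu_r[k]=(1-\tau)k_r+\gamma g_r+(1-\theta)a_r,\qquad(\Psi k)_t=\pi\star\nu_1[k]\star\cdots\star\nu_{t-1}[k],\qquad g=\Psi^d\hat h .\tag{1}$$
This is not circular, since $g_t$ involves $\hat h_r$, $g_r$ and $a_r$ only for $r<t$. The identity is uniform under $g_t$, and $g_t(j)$ denotes the conditional law given the identity $j$.

```
1  Function startRound(t):
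2      record the states of the round-t spies of both copies
3      compute g_t and a_t for both copies from W_t
4  Function lie(j, i):               // liar j meets peer i in round t
5      with probability γ/τ:  α ← sample(g_t(j))       // imitate
6      otherwise:             α ← sample(a_t(j, i))    // steer
7      converse with i as α would
```

Algorithm 1: The Imitation Attack

Finally, we define $f=\Psi g$. Explicitly,
$$f_1=\pi,\qquad f_{t+1}=f_t\star\big(\theta g_t+(1-\theta)a_t\big).\tag{2}$$
Thus $f_t$ is the law of a lone peer that meets independent actors. It is determined by $W_t$. We write $f_t(j)$ for its conditional law given the identity $j$, and $f_t(j,x)$ when the input $x$ is also given.

### 3.2 Coalition Adjustments

An actual coalition plays copy $b$ in the real network and simulates the other copy. It must contain the spies as well as the liars.

The law of the union of liars and spies is invariant under permutations of $[n]$. Its size is $|\Lambda|+K(T+1)$, except with probability $O(K^2T^2/n)$. Shifting a Binomial$(n,\tau)$ law by one changes it by $O(n^{-1/2})$ in total variation. Hence the law of this union is within $n^{-1/4+o(1)}$ of the law of the corrupted set.

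The coalition assigns roles to its members according to their conditional law given the union. The real execution can then be coupled with copy $b$ so that the two coincide with probability $1-n^{-1/4+o(1)}$. Moreover, a given peer is a spy with probability $O(KT/n)$.

## 4 Evaluation

We first show that imitation makes the network follow (2). We then choose the steering laws and derive the optimal error.

In Sections 4.1 and 4.2, the protocol is lightweight and $n$ is large. Implicit constants depend only on $\tau,\varepsilon,q,p_0,p_1$. We ignore the event $|R|<(1-\tau)n/2$, whose probability is exponentially small.

### 4.1 Imitation Correctness

This section does not use privacy, and it holds for all steering laws.

A *test* is a function $\varphi:\Sigma_t\to[0,1]$. For random laws $k,k'$ on $\Sigma_t$, let
$$D_L(k,k')=\sup_{\mathcal G}\ \mathbb E\max_{\varphi\in\mathcal G}|k(\varphi)-k'(\varphi)|,$$
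where $\mathcal G$ ranges over deterministic families of at most $2^L$ tests. This distance satisfies the triangle inequality, increases with $L$, and is at most $\mathbb E\|k-k'\|$. For sequences, we take the maximum over $t$. We call a sequence $k$, determined by the execution, *faithful* if
$$D_{n^{1/100}}(k,h)\le n^{-1/9}.$$

Put $L_1=(T+1)(C+1)$. Definition 1 gives $dL_1=n^{o(1)}$ and
$$N:=\sum_{m=0}^dq^m\binom Tm\le q^d\binom{T+d}d\le\big(eq(1+T/d)\big)^d=n^{o(1)} .$$

**Property 1 (Substitution Property)** *For all random sequences $k,k'$ and all $m\ge0$,*
$$D_L(\Psi^mk,\Psi^mk')\le\binom TmD_{L+mL_1}(k,k').$$

*Proof.* In $(\Psi k)_t$, replace $k_r$ by $k'_r$ for one $r<t$ at a time. Given the initial state, the actors of different rounds are drawn independently. Once we fix the initial state and the actors of the other rounds, the expectation of a test becomes a deterministic test of the round-$r$ actor. These data take at most $2^{L_1}$ values. Therefore
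$$D_L\big((\Psi k)_t,(\Psi k')_t\big)\le\sum_{r<t}D_{L+L_1}(k_r,k'_r).$$
Iterating gives one term for each decreasing sequence of $m$ rounds. □

We will use the inequalities of Hoeffding, Azuma and Efron–Stein, and the following maximal inequality (see [7]). The largest absolute value of $M$ centered sub-Gaussian variables with variance proxy $v$ has expectation at most $\sqrt{2v\ln(2M)}$. In particular, for any deterministic family of $2^{O(n^{1/3})}$ functions $\psi:[n]\to[0,1]$,
$$\mathbb E\max_\psi\Big|\frac1n\sum_{j\in\Lambda}\psi(j)-\frac\tau n\sum_{j\in[n]}\psi(j)\Big|=O(n^{-1/3}).\tag{3}$$

**Property 2 (Sampling Property)** *For $0\le m\le d$, we have $D_{n^{1/3}}(h,\Psi^mh)\le n^{-1/3+o(1)}$, and $\Psi^m\hat h$ is faithful.*

*Proof.* We first show that, for $L=O(n^{1/3})$,
$$D_L(h_1,\pi)=O(n^{-1/3}),\qquad D_L\big(h_{t+1},\,h_t\star\nu_t[h]\big)=O(n^{-1/3}).\tag{4}$$
For the first bound, apply Hoeffding's inequality and the maximal inequality to $\sum_i\mathbf 1\{i\in R\}\varphi(i,x_i)$ and to $|R|$.

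For the second, condition on both copies just before the matching of round $t$, and let $s_i$ be the state of $i\in R$. Given the matching, $|R|\,h_{t+1}(\varphi)$ is a sum of $n/2$ independent terms in $[0,2]$. Its expectation given the matching changes by at most 4 when two pairs exchange partners. Apply Hoeffding's inequality to the terms, and Azuma's inequality to the matching, exposed one pair at a time. This shows that $h_{t+1}(\varphi)$ is sub-Gaussian, with variance proxy $O(1/n)$, around
$$\frac1{|R|}\sum_{i\in R}\frac1{n-1}\Big(\sum_{j\in R\setminus\{i\}}U_t(s_i,s_j)(\varphi)+\sum_{j\in\Lambda}\psi_{\varphi,W_t,s_i}(j)\Big).$$
Here $\psi_{\varphi,w,s}(j)$ is the mean of $U_t(s,\alpha)(\varphi)$ when $W_t=w$ and $\alpha$ is drawn by lines 5–6 of Algorithm 1 for the identity $j$. It is defined for every $j\in[n]$. The triple $(\varphi,w,s)$ takes $2^{O(n^{1/3})}$ values, so (3) applies. Also, $\mathbb E\big||R|/n-(1-\tau)\big|=O(n^{-1/2})$. The displayed quantity is thus $(h_t\star\nu_t[h])(\varphi)$, up to an error whose maximum over $\varphi$ has expectation $O(n^{-1/3})$. The maximal inequality now gives (4).

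Next, write $\nu_r=\nu_r[h]$ and telescope:
$$h_t-(\Psi h)_t=(h_1-\pi)\star\nu_1\star\cdots\star\nu_{t-1}+\sum_{r<t}(h_{r+1}-h_r\star\nu_r)\star\nu_{r+1}\star\cdots\star\nu_{t-1}.$$
Each trailing source $\nu_u$ is the average, over $z_u\sim h_u$, of the source obtained by replacing $h_u$ with the point mass at $z_u$. That source is determined by $z_u$ and $W$. By multilinearity, the value of each term on $\varphi$ is an average of values of its leading difference on tests indexed by $(\varphi,W,(z_u)_u)$. If $\varphi$ ranges over at most $2^{2n^{1/3}}$ tests, there are $2^{O(n^{1/3})}$ such indices. Hence (4) gives
$$D_{2n^{1/3}}(h,\Psi h)=O(Tn^{-1/3}).$$
The first claim follows by applying Property 1 to the consecutive differences of $h,\Psi h,\dots,\Psi^mh$.

Finally, given $h_t$, the round-$t$ spies provide $K$ independent samples from it. So $D_{2n^{1/100}}(\hat h,h)=O(\sqrt{n^{1/100}/K})=O(n^{-0.12})$. Property 1 gives $D_{n^{1/100}}(\Psi^m\hat h,\Psi^mh)=O(Nn^{-0.12})$. With the first claim, this proves that $\Psi^m\hat h$ is faithful. □

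Faithful sequences may be far apart in total variation, as $h$ and $\hat h$ are. The next theorem is the core of the proof. It shows that $d$ generations of imitation erase this difference.

**Theorem 1 (Forgetting Theorem)** *If $k$ and $k'$ are faithful, then for every $t$,*
$$\mathbb E\big\|(\Psi^dk)_t-(\Psi^dk')_t\big\|\le2C^{-3}.$$

*Proof.* *Step 1: a tree representation.* We build an auxiliary random tree whose nodes carry times. The root has depth 0 and time $t$. A node of depth $d$ and time $u$ is called a *leaf*, and holds two states from $\Sigma_u$. A node of smaller depth and time $u$ holds an initial state drawn from $\pi$, with identity $i$ say, and has one *slot* for each round $r<u$. Independently, each slot is:

- *closed* with probability $1-\theta$, in which case it holds an actor drawn from $a_r(i)$;
- *open* with probability $\theta$, in which case it has $q$ children of time $r$. One of them, chosen uniformly, is *marked*.

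Times decrease along paths, so the tree has at most $N$ nodes.

We evaluate a tree $\mathcal T$ with fresh coins. Each leaf returns one of its two states according to a fair coin. Each open slot takes as its actor the state returned by a uniformly chosen child. Every other node starts from its initial state, converses with the actors of its slots in order, and returns the resulting state. Let $P(\mathcal T)$ be the law of the state returned by the root. The evaluation does not look at the marks.

Call a leaf *plain* if no node on its path from the root, itself included, is marked. Fill each plain leaf with two independent samples from $k$, at the leaf's time. Fill every other leaf with two independent samples from $\Psi^m\hat h$, where $m$ is the depth of the deepest marked node on its path.

Fix the execution and average over the tree. We claim that a node of depth $l$ returns a state with law $\Psi^{d-l}k$ if its path has no mark, and with law $\Psi^{d-l}\Psi^m\hat h$ if the deepest mark on its path has depth $m$. This holds at the leaves. If it holds at depth $l+1$, then a marked node of that depth returns the law $\Psi^d\hat h=g$. A slot uses a marked child with probability $\theta/q=\gamma$, and an unmarked child with probability $\theta-\gamma=1-\tau$. These are the weights in (1), so the claim holds at depth $l$.

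Thus $P(\mathcal T)$ averages to $(\Psi^dk)_t$. Let $\mathcal T'$ be $\mathcal T$ with its plain leaves refilled independently from $k'$. By convexity, it suffices to bound $\mathbb E\|P(\mathcal T)-P(\mathcal T')\|$.

*Step 2: making the marks invisible.* Condition on the shape of the tree, its marks and its initial states. These are independent of the execution. The quantity $\|P(\mathcal T)-P(\mathcal T')\|$ is now a deterministic $[0,1]$-valued function of at most $4N$ leaf states and $NT$ actors. Given the execution, these arguments are independent. Together they have $n^{o(1)}$ bits.

As a function of one leaf state, this quantity is therefore a test from a deterministic family of size at most $2^{n^{1/100}}$, indexed by the other arguments. Every leaf law is faithful, by assumption and Property 2. We may thus replace the leaf laws by $h$, one sample at a time, at a total cost of at most $4Nn^{-1/9}$.

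After this replacement, the marks are independent of the execution and of the contents of $\mathcal T$, given its shape. The tree $\mathcal T'$ is obtained by resampling the plain leaves from their own laws.

*Step 3: total influence.* Condition on the execution and on everything in $\mathcal T$ except the marks and the leaf states. The leaf states form a vector $y$ with independent coordinates. Write $P_y=P(\mathcal T)$, and let
$$H^2(P,Q)=\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2 .$$
This function is jointly convex, and $\|P-Q\|^2\le H^2(P,Q)\le\mathrm{KL}(P\|Q)$. For a leaf $v$, let $\mathrm{Inf}_v$ be the sum, over its two coordinates, of $\mathbb EH^2(P_y,P_{y'})$, where $y'$ is $y$ with that coordinate resampled. We show that
$$\sum_v\mathrm{Inf}_v\le3C.\tag{5}$$

Let $y_1,y_2$ be the states of $v$. Given the states of the other leaves, let $Q_z$ be the law at the root when $v$ returns $z$. Then $P_y=(Q_{y_1}+Q_{y_2})/2$. By convexity, replacing $y_1$ with $y_1'$ gives $H^2(P_y,P_{y'})\le\frac12H^2(Q_{y_1},Q_{y'_1})$, and likewise for $y_2$. Since these samples are independent and identically distributed,
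$$\mathrm{Inf}_v\le\mathbb EH^2(Q_{y_1},Q_{y_2}).$$
Now fix $y$. Let $\sigma_v$ be the fair coin of $v$, and let $S$ be the state returned by the root. Then
$$H^2(Q_{y_1},Q_{y_2})\le2\,\mathrm{KL}(Q_{y_1}\|P_y)+2\,\mathrm{KL}(Q_{y_2}\|P_y)=4\,I(\sigma_v;S).$$
The coins $\sigma_v$ are independent, so $\sum_vI(\sigma_v;S)$ is at most the entropy of $S$, which is at most $C\ln2$. This proves (5).

*Step 4: plain leaves are rare.* Apply the Efron–Stein inequality to each coordinate of $\sqrt{P_y}$. Resampling a fixed set of leaves then gives an expected $H^2$ of at most the sum of their influences. Each leaf is plain with probability $(1-1/q)^d\le C^{-7}$, and the influences do not depend on the marks. By (5),
$$\mathbb EH^2(P(\mathcal T),P(\mathcal T'))\le3C^{-6}.$$
With Step 2, the quantity in the theorem is at most $\sqrt3\,C^{-3}+4Nn^{-1/9}\le2C^{-3}$. □

**Theorem 2 (Mean-Field Theorem)** *For every lightweight protocol, every choice of steering laws, all large $n$ and all $t\le T+1$,*
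$$\mathbb E\|g_t-f_t\|\le2C^{-3}\qquad\text{and}\qquad D_{n^{1/3}}(h_t,f_t)\le3C^{-3}.$$

*Proof.* We have $g=\Psi^d\hat h$ and $f=\Psi^d(\Psi\hat h)$. The sequences $h$, $\hat h$ and $\Psi\hat h$ are faithful. Theorem 1 for the pair $(\hat h,\Psi\hat h)$ gives the first bound. Theorem 1 for the pair $(h,\Psi\hat h)$, together with Property 2 for $m=d$, gives the second. □

### 4.2 Attack Effectiveness

We now use privacy. Consider copy 0. For an identity $j$, a state $s\in\Sigma_t$ and a bit $x$, let $Q_x(j,s)$ be the law of the round-$t$ transcript between $s$ and an actor drawn from $f_t(j,x)$. Put
$$\ell_t(j,s)=\|Q_1(j,s)-Q_0(j,s)\|.$$
This measures what a single conversation reveals about the input of $j$.

**Property 3 (Single-Exchange Privacy Property)** *If the protocol is lightweight and $\varepsilon$-private, then for all steering laws and all $t\le T$,*
$$\mathbb E\ \frac1n\sum_j\mathop{\mathbb E}_{s\sim f_t}\big(\ell_t(j,s)-\lambda\big)_+=O(\delta+C^{-3}).$$

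*Proof.* By Theorem 2, we may draw $s$ from $g_t$ instead of $f_t$.

For each $(W_t,j,s)$ we define two sets of transcripts. If $\ell=\ell_t(j,s)>\lambda$, let $A_1$ be the set where $Q_1>Q_0$, and let $A_0$ be its complement. Otherwise let both be empty. Since $(1+\ell)-e^\varepsilon(1-\ell)=(1+e^\varepsilon)(\ell-\lambda)$, in both cases
$$\sum_{x\in\{0,1\}}\big(Q_x(A_x)-e^\varepsilon Q_{1-x}(A_x)\big)=(1+e^\varepsilon)(\ell-\lambda)_+ .\tag{6}$$

Let $E_{j,x}$ be the event that, in round $t$, peer $j$ meets a liar who imitates some state $s$, and their transcript lies in $A_x(W_t,j,s)$. The coalition can observe this event. Let $\pi_y$ be the probability that an input equals $y$. We claim that
$$\frac1n\sum_j\frac{\Pr[E_{j,x},\,j\in R,\,x_j=y]}{\pi_y}=(1-\tau)\gamma\ \mathbb E\,\frac1n\sum_j\mathop{\mathbb E}_{s\sim g_t}Q_y(A_x)+O(C^{-3}).\tag{7}$$

For a state $z$ with identity $j$, let $\psi_{w,z}(i)$ be the probability that its transcript with $s\sim g_t(i)$ lies in $A_x(w,j,s)$, when $W_t=w$. If $j$ is regular and in state $z$, the probability of $E_{j,x}$ given the past is
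$$\frac\gamma\tau\cdot\frac1{n-1}\sum_{i\in\Lambda}\psi_{W_t,z}(i).$$
By (3), the left side of (7) equals $(1-\tau)\gamma\,\mathbb Eh_t(\varphi_{W_t})/\pi_y+O(n^{-1/3})$, where
$$\varphi_w(z)=\mathbf 1\{z\text{ has input }y\}\cdot\frac1n\sum_{i\in[n]}\psi_{w,z}(i).$$
There are at most $2^{n^{1/3}}$ tests $\varphi_w$. Theorem 2 therefore lets us replace $h_t$ by $f_t$, which gives (7).

Definition 2 and the coupling of Section 3.2 give
$$\frac{\Pr[E_{j,x},\,j\in R,\,x_j=x]}{\pi_x}\le e^\varepsilon\,\frac{\Pr[E_{j,x},\,j\in R,\,x_j=1-x]}{\pi_{1-x}}+\delta+n^{-1/4+o(1)}.$$
Sum over $x$, average over $j$, and use (7) and (6). □

We can now steer the two copies so that an honest peer cannot tell them apart. The following theorem does not depend on what the protocol is meant to compute.

**Theorem 3 (Confusion Theorem)** *Consider a lightweight $\varepsilon$-private protocol, and assume that it is one-shot or that $\varepsilon=0$. Fix $0<p_0<p_1<1$ such that $\Delta=p_1-p_0$ satisfies $\lambda\Delta<\tau/(1-\tau)$. Then there are two coalition strategies with the following property. Run strategy $b$ on independent Bernoulli($p_b$) inputs, and take the final state of a uniformly chosen peer, conditioned on being honest with input $x$. For each bit $x$, the two resulting laws are at total variation distance $o(1)$.*

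*Proof.* Choose $q$ large enough that $\beta=(1-\theta)/\theta$ exceeds $\lambda\Delta$. This is possible because $\beta\to\tau/(1-\tau)$ as $q\to\infty$. Put $\kappa=(\beta-\lambda\Delta)/2$. Superscripts now indicate the copy.

*The steering laws.* We split the difference between the two imitation laws into the effect of the input and a remaining drift:
$$V_t(j)=\Delta\big(f^0_t(j,1)-f^0_t(j,0)\big),\qquad X_t(j)=g^1_t(j)-g^0_t(j)-V_t(j).$$
Call $j$ *bad* in round $t$ if $\|X_t(j)\|>2\kappa$.

Next we define a correction $Y_t(j,i)$ for the effect of the input. It is zero if $\varepsilon=0$ or $i=j$. Otherwise the protocol is one-shot. Let $M_x$ be the law of the actor $(j,m)$, where $m$ is the message that a state drawn from $f^0_t(j,x)$ sends to $i$. The two messages of an exchange are independent given the two states, so $\ell=\|M_1-M_0\|$ equals $\ell_t(j,s)$ for every $s$ with identity $i$. Set
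$$Y_t(j,i)=\Delta\min\{1,\lambda/\ell\}\,(M_1-M_0),$$
which is zero when $\ell=0$.

In all cases $\|Y_t(j,i)\|\le\lambda\Delta$. Extending $U_t(s,\cdot)$ linearly, we also have, for every $s$ with identity $i$,
$$\big\|U_t\big(s,\,V_t(j)-Y_t(j,i)\big)\big\|=\Delta\big(\ell_t(j,s)-\lambda\big)_+ .\tag{8}$$

Let $c=Y_t(j,i)+X_t(j)\mathbf 1\{j\text{ is not bad}\}$, so that $\|c\|\le\beta$. Let $\iota_j$ be the point mass at a fixed actor with identity $j$, and define
$$\beta a^0_t(j,i)=c_++(\beta-\|c\|)\iota_j,\qquad\beta a^1_t(j,i)=c_-+(\beta-\|c\|)\iota_j .$$
These define probability laws determined by $W_t$, since $f_t$ and $g_t$ involve only earlier steering laws. The two strategies are those of Section 3.2.

*One round.* In (2), a peer with identity $i$ in copy $b$ meets a uniform identity $j$, and then an actor with law $\theta(g^b_t(j)+\beta a^b_t(j,i))$. If $j$ is not bad, this law in copy 1 minus this law in copy 0 equals $\theta(V_t(j)-Y_t(j,i))$. If $j$ is bad, the difference has norm at most 1.

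Let $\rho_t$ be the fraction of bad identities in round $t$, and put
$$u_t(i)=\sum_x\|f^1_t(i,x)-f^0_t(i,x)\|,\qquad w_t(i)=\sum_b\|g^b_t(i)-f^b_t(i)\|,$$
$$z_t(i)=\sum_x\ \mathop{\mathbb E}_{s\sim f^0_t(i,x)}\frac1n\sum_j\big(\ell_t(j,s)-\lambda\big)_+ .$$
We have $u_1=0$. Applying a common source cannot increase total variation, so (8) gives
$$u_{t+1}(i)\le u_t(i)+z_t(i)+2\rho_t.\tag{9}$$
Moreover, $f^0_t(j)+V_t(j)=p_1f^0_t(j,1)+(1-p_1)f^0_t(j,0)$, which is within $u_t(j)$ of $f^1_t(j)$. Therefore
$$\|X_t(j)\|\le w_t(j)+u_t(j).\tag{10}$$

*All rounds.* Let $Z(i)=\sum_{t\le T}(z_t(i)+w_t(i))$. Identities are uniform under $g^b_t$ and $f^b_t$, and both input values have constant probability. Theorem 2 and Property 3 thus give
$$\mathbb E\,\frac1n\sum_iZ(i)=O\big(T(\delta+C^{-3})\big)=o(1/T).$$
Let $J=\{i:Z(i)>\kappa\}$. By Markov's inequality, $\mathbb E[T|J|/n]=o(1)$. So the event $2T|J|/n\le\kappa$ has probability $1-o(1)$.

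On this event, every bad identity belongs to $J$. Indeed, suppose that this holds before round $t$. For $j\notin J$, inequalities (9) and (10) give
$$\|X_t(j)\|\le Z(j)+2T|J|/n\le2\kappa,$$
so $j$ is not bad in round $t$. It follows from (9) that $u_{T+1}(i)\le Z(i)+2T|J|/n$ for all $i$. Outside the event, we use $u_{T+1}\le2$. Hence
$$\mathbb E\,\frac1n\sum_iu_{T+1}(i)=o(1).\tag{11}$$

Finally, Theorem 2 applied to single tests gives $\|\mathbb Eh^b_{T+1}-\mathbb Ef^b_{T+1}\|=o(1)$. By Section 3.2 and the concentration of $|R|$, the law in the statement is therefore within $o(1)$ of $\frac1n\sum_i\mathbb Ef^b_{T+1}(i,x)$. The theorem follows from (11). □

### 4.3 Averaging Performance

We now obtain our main result. Let
$$E^*(\tau,\varepsilon)=\min\Big\{\frac12,\ \frac{\tau}{2\lambda(1-\tau)}\Big\},\qquad E^*(\tau,0)=\frac12 .$$

**Theorem 4 (Optimal Error Theorem)** *Fix $\tau\in(0,1)$ and $\varepsilon\ge0$. In the model of Section 2:*

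1. *Every lightweight $\varepsilon$-private one-shot protocol has $\mathrm{Err}\ge E^*(\tau,\varepsilon)-o(1)$.*
2. *Every lightweight $0$-private protocol, with arbitrary conversations, has $\mathrm{Err}\ge\frac12-o(1)$.*
3. *Some $\varepsilon$-private one-shot protocol with $\lceil\log_2n\rceil$ rounds of one-bit messages has $\mathrm{Err}\le E^*(\tau,\varepsilon)+o(1)$.*

*Proof.* For items 1 and 2, fix $0<\Delta<2E^*(\tau,\varepsilon)$. Apply Theorem 3 with $p_0=(1-\Delta)/2$, $p_1=(1+\Delta)/2$ and $x=0$. Let $O_b$ be the output of the chosen peer under strategy $b$. Its experiment is a mixture of experiments allowed in the definition of Err, and in it $\mathbb E|\bar x-p_b|=o(1)$. The laws of $O_0$ and $O_1$ differ by $o(1)$, so
$$2\,\mathrm{Err}\ge\mathbb E|O_0-p_0|+\mathbb E|O_1-p_1|-o(1)\ge\Delta-o(1).$$
Now let $\Delta$ approach $2E^*(\tau,\varepsilon)$.

For item 3, if $E^*=1/2$, peers send constant messages and output $1/2$. Otherwise we use randomized response. Peer $i$ draws a single bit with mean $\frac12+\lambda(x_i-\frac12)$ and sends it in every round. This is $\varepsilon$-private with $\delta=0$, because $(1+\lambda)/(1-\lambda)=e^\varepsilon$.

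Let $S$ be the average, over the $T$ rounds, of the received bit minus $\frac12$. The peer outputs $\frac12+S/(\lambda(1-\tau))$, clipped to $[0,1]$. Its partners are independent and uniform. So the contribution of honest partners to $S$ differs from $(1-\tau)\lambda(\bar x-\frac12)$ by $O(T^{-1/2}+n^{-1/2})$ in expected absolute value. The contribution of corrupted partners has expected absolute value at most $\tau/2$. Dividing by $\lambda(1-\tau)$ gives the bound. □

The factor $1/\lambda$, which is about $2/\varepsilon$ for small $\varepsilon$, comes from relying on peer sampling alone. A standard construction removes it when peers may choose their partners.

**Property 4 (Free-Choice Property)** *Fix $\tau<1/3$ and $\varepsilon>0$. If peers can use private channels to partners of their choice, some $\varepsilon$-private synchronous protocol with polylogarithmic communication per peer has error at most $\frac\tau{2(1-\tau)}+o(1)$.*

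*Proof.* Each peer rounds its input to a bit without bias. Split the peers into fixed groups of size $\Theta(\log^2n)$. With probability $1-n^{-\omega(1)}$, fewer than a third of the members of every group are corrupted. Under this condition, the theorem of Ben-Or, Goldwasser and Wigderson [5] lets a group evaluate any circuit with perfect security, at a cost polynomial in the sizes of the group and the circuit.

Each group counts its nonzero inputs in this way. The groups then add and distribute their counts along a fixed binary tree. All members of a group send to all members of the next, who take the majority. Given the total $S$, a peer outputs $\frac12+(S/n-\frac12)/(1-\tau)$, clipped to $[0,1]$. Each corrupted peer contributes one bit, which gives the error bound.

The coalition learns only the sum of the honest bits in each group. A binomial law with $\Theta(\log^2n)$ trials and its shift by one satisfy the inequality of Definition 2 with $\delta=n^{-\omega(1)}$. □

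## 5 Related work

Many private averaging protocols add noise that later cancels. The works in [8,16] converge to the exact average, while [2,17,18] approach the accuracy of a trusted curator under differential privacy. In the related model of population protocols, [3] computes remainder predicates privately. Reconstruction attacks show that gossip without such protection leaks inputs [11]. Apart from [17], these works concern attackers who follow the protocol. Theorem 4 shows that, in our model and under its hypotheses, the accuracy gained by cancellation does not survive a constant fraction of liars.

The closest result to ours is that of Cheu, Smith and Ullman [9]. They prove that a fraction $\tau$ of liars causes error $\Omega(\min\{1,\tau/\varepsilon\})$ in every non-interactive locally private protocol, and they analyze randomized response under this attack. Item 3 of Theorem 4 is that analysis carried over to gossip. Further lower bounds combine privacy and robustness when each worker's whole communication is private [1], or for a central mechanism [22]. Our lower bound instead allows peers to exchange secrets over private channels. By Property 4, it fails if they may also choose their partners, so it has to use the structure of gossip.

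Other authors bound the influence of liars by making them prove that their contributions are well formed [17,20]. Robust gossip without privacy is studied in [13], which gives algorithms for approximate means and quantiles.

Several ingredients of our proof are classical. Simulating a second network is a standard device in Byzantine lower bounds [12]. Making two contaminated laws equal by adding the two parts of their difference is standard in Huber's contamination model [14]. The comparison of Hellinger distance with mutual information follows information complexity arguments [4]. Mean-field limits [19] usually require a short time horizon or stable dynamics. Theorem 2 requires neither stability nor a tree-like history, because the attacker enforces the limit. To our knowledge, this use of imitation and Theorem 1 are new.

## 6 Conclusion

We determined the asymptotically optimal error of lightweight, unconditionally private, one-shot gossip averaging when a random constant fraction of the peers lie. We also showed that a lightweight protocol that reveals only the average, even to a deviating coalition, tolerates no such fraction, whatever its conversations. To do better, a design must leave this setting, for example by letting peers choose their partners or by using cryptography.

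Three questions remain open. We did not settle the case of interactive conversations with $\varepsilon>0$, where the steering actors need not have short descriptions. We do not know how much communication is needed to escape the bound. Finally, our attack is asymptotic and need not be computationally efficient, and it would be useful to know when an efficient one exists.
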